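\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}

\title{Multi-Dimensional Stable Matching in Subquadratic Time:\\
Exact under Noise, Near-Feasible in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-sided markets of size $N$ in which each side ranks the other by a weighted sum of $X$ features, for fixed $X\ge2$. The input is $O(N)$ numbers, but deferred acceptance can make $\Omega(N^2)$ proposals. We give two subquadratic algorithms. The first always returns the deferred acceptance outcome, so it is stable and strategyproof for the proposing side. If all entries lie in $[-1,1]$ and two coordinates of every feature and weight vector are independent with densities at most $\phi$, its expected time is $O(\phi^2N^{2-1/(6X+2)}\log^2N)$. The second needs no noise. On every market it returns a matching that is exactly stable after capacities are changed by at most $\epsilon N$ seats in total, in expected time $O(\epsilon^{-2}N^{2-2/(X+1)+\eta})$ for any fixed $\eta>0$. For unrestricted preferences, even this relaxed task needs $\Omega(N^2)$ yes-or-no queries when $\epsilon\le1/32$. The worst case with unchanged capacities remains open.
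\end{abstract}

\section{Introduction}
\label{sec:intro}

A job seeker can say how much she cares about pay and location far more easily than she can rank a hundred thousand jobs. An employer can likewise state a scoring rule more easily than a ranking of all applicants. Reports of this kind shrink the description of a market from quadratic to linear size. One would like the cost of clearing the market to shrink too.

Aldridge \cite{Aldridge} pursues this goal by projecting features onto one direction and sorting. That mechanism is fast, but the projection discards preference information, and the same paper exhibits a profitable misreport. It proposes a two-sided extension and leaves open the design of a mechanism with an incentive guarantee. In two-sided markets, deferred acceptance has such a guarantee and uses all of the information. We ask whether features make it fast.

\subsection{The Challenge of Multi-Dimensional Preferences}

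With unrestricted preferences, finding a stable matching takes a quadratic number of queries \cite{NH,GNOR}. Features remove this obstacle, but they do not shorten the process of proposal and rejection. With only two features, a market can have $\Omega(N^2)$ pairs that each belong to some stable matching (Section~\ref{sec:illustration}).

\subsection{Existing Approaches and Their Limitations}

K\"unnemann, Moeller, Paturi and Schneider \cite{KMPS} show that, for fixed $X$, stability can be \emph{verified} in subquadratic time. They \emph{find} a stable matching in subquadratic time when all entries come from a small set, or when one side has a single feature. Mamano et al.\ \cite{Mamano} do so when each participant's weights equal its own features. The gap between finding and verifying is posed as an open problem in \cite{KMPS}, even when each side uses just two rankings; see also \cite{CR}. We know of no earlier subquadratic algorithm for general weights and features on both sides, under either of the two criteria used here.

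\subsection{Our Approach}

Our first algorithm lets agents with similar features share rejections. Its cost is governed by the pairs for which, at some moment, each side is close to the other's current standard. Standards only move in one direction. We show that, after a small perturbation of the input, \emph{no} monotone evolution of standards produces many such pairs.

Our second algorithm does not follow deferred acceptance on the full market. It solves sparse random submarkets and lets every participant truncate its list at a quantile of the partners it obtained. Nearly complementary quantiles on the two sides remove about half of the pairs and leave few participants stranded. Repeating this step leaves $O(N)$ pairs.

\subsection{Contributions}

Throughout, $X\ge2$ is fixed.
\begin{enumerate}
\item \textbf{Exact deferred acceptance in subquadratic smoothed time} (Theorem~\ref{thm:exact}). The output is correct on every input. The expected time is $O(\phi^2N^{2-1/(6X+2)}\log^2N)$ when two coordinates of each feature and weight vector carry independent noise of density at most $\phi$.
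\item \textbf{Near-feasible stable matchings on every input} (Theorem~\ref{thm:near}). For each $c<1/(X+1)$, changing at most $N^{1-c}$ seats allows expected time $N^{2-\Omega(1)}$. With two features and $\epsilon N$ seats changed, the time is $O(\epsilon^{-2}N^{4/3+\eta})$. With a constant number of rankings per side it is $\tilde O(\epsilon^{-2}N)$.
\item \textbf{A truncation theorem for arbitrary strict preferences} (Theorem~\ref{thm:truncate}). It turns an approximate solution of the linear stability inequalities into a smaller market.
\item \textbf{A lower bound without features} (Proposition~\ref{prop:lower}). Changing $N/32$ seats does not by itself remove the quadratic barrier.
\end{enumerate}

\subsection{Applications}

The model covers labor platforms and admissions systems that use scoring rules. The second algorithm is suited to institutions that can open or close a small fraction of their places.

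\section{Related Literature}
\label{sec:related}

\subsection{Classical Matching Theory}

Deferred acceptance is due to Gale and Shapley \cite{GS}. Its outcome does not depend on the order of proposals, and it is strategyproof for the proposing agents \cite{DF,Roth}. The linear description of stable matchings is developed in \cite{VV,RRV}. Teo and Sethuraman \cite{TS} round an exact fractional solution by taking complementary quantiles on the two sides. Our truncation rule adapts their idea to approximate solutions, where the quantiles need not form a matching. Relaxing capacities instead of stability follows Nguyen and Vohra \cite{NV}, who use it to restore existence in markets with couples.

\subsection{Multi-Dimensional Preferences}

Bhatnagar, Greenberg and Randall \cite{BGR} introduced the model under the name \emph{attribute model}. Its sets of stable matchings remain complicated in constant dimension \cite{CGM,CR}. With $\omega(\log N)$ features, finding a stable matching takes essentially quadratic time under the Strong Exponential Time Hypothesis \cite{KMPS}.

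\subsection{Approximate Matching and Algorithmic Tools}

Stopping deferred acceptance early gives almost stable matchings when lists are short \cite{FKPS}. For complete lists, Ostrovsky and Rosenbaum \cite{OR} obtain at most $\epsilon N^2$ blocking pairs. Such a bound still allows every participant to belong to a blocking pair.

Our sampling step is a form of Clarkson's reweighting method \cite{Clarkson}, close to Assadi's use of it for maximum matching \cite{Assadi}. Lemma~\ref{lem:geometry} is standard multilevel range searching \cite{Chazelle,Mat93}. Our noise model is the bounded-density form \cite{BV} of smoothed analysis \cite{ST}.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Work & Restriction on the input & Output\\
\midrule
\cite{KMPS} & None & Verification only\\
\cite{KMPS} & Few distinct entries, or one feature on one side & Stable\\
\cite{Mamano} & Weights equal own features & Stable\\
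Theorem~\ref{thm:exact} & Noise in two coordinates & Agent-optimal stable\\
Theorem~\ref{thm:near} & None & Stable, $N^{1-c}$ seats changed\\
\bottomrule
\end{tabular}
\caption{Subquadratic algorithms for a fixed number $X$ of features; $c<1/(X+1)$.}
\end{table}

\section{Model and Definitions}
\label{sec:model}

\subsection{The Matching Problem}

There are agents $\I=\{1,\dots,I\}$ and objects $\J=\{1,\dots,J\}$. Object $j$ has an integer capacity $M_j\ge1$. The size of the market is $N=\max(I,\sum_jM_j)\ge2$.

\begin{definition}[Preferences]
Agent $i$ has weights $u_i$ and features $g_i$. Object $j$ has weights $w_j$ and features $f_j$. All four vectors lie in $[-1,1]^X$. Agent $i$ ranks objects by $U_{ij}=u_i\cdot f_j$, and object $j$ ranks agents by $V_{ij}=w_j\cdot g_i$. Ties are broken by index, and being unmatched is worst.
\end{definition}

Any real input can be scaled into $[-1,1]^X$ without changing a ranking.

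\begin{definition}[Stability]
A matching assigns each agent to at most one object and respects capacities. Object $j$ is \emph{available} to agent $i$ if it has a vacancy or holds an agent it ranks below $i$. The pair $(i,j)$ \emph{blocks} if, in addition, $i$ prefers $j$ to her assignment. A matching is \emph{stable} if no pair blocks it.
\end{definition}

We count operations on a real RAM. Constants may depend on $X$, and $\tilde O$ hides powers of $\log N$.

\subsection{Noise}

\begin{definition}[Smooth market]
Let $\phi\ge1$. A random market is \emph{$\phi$-smooth} if the first two coordinates of all vectors $u_i,g_i,w_j,f_j$ are mutually independent, each with a density on $[-1,1]$ bounded by $\phi$. The densities, the remaining coordinates and the capacities are fixed arbitrarily in advance.
\end{definition}

For example, an adversary may confine each noisy coordinate to its own interval of length $1/\phi$.

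\section{Algorithm Evaluation Criteria}
\label{sec:criteria}

Our first criterion is exact stability, with running time averaged over a smooth market. Our second criterion allows every input and relaxes the capacities.

\begin{definition}[Near-feasible stable matching]
An \emph{$\epsilon$-feasible stable matching} consists of integer capacities $M'_j\ge0$ with $\sum_j|M'_j-M_j|\le\epsilon N$, and a matching that is stable under $M'$.
\end{definition}

This relaxation is still hard without features. The proof adds planted pairs to the reduction from set disjointness in \cite{GNOR}.

\begin{proposition}
\label{prop:lower}
Suppose a randomized algorithm accepts arbitrary rankings, learns them by yes-or-no queries each addressed to one side, and always returns a $\frac1{32}$-feasible stable matching. Then its worst-case expected number of queries is $\Omega(N^2)$.
\end{proposition}
\begin{proof}
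Two players hold subsets of an $m$-element set that share at most one element. Deciding whether they intersect takes $\Omega(m)$ bits of randomized communication \cite{Razborov}. Take $k=\lfloor n/4\rfloor$ and $m=n^2-k$. The players add $k$ new elements to both sets and map all $n^2$ elements to an $n\times n$ array by a shared random bijection.

Agent $i$ \emph{marks} object $j$ if $(i,j)$ is in the first set, and $j$ marks $i$ if it is in the second. Give each of these participants a private dummy partner, who ranks it first. Each participant ranks its marked partners first, then its dummy, then everyone else. Capacities are one, so $N=2n$.

Call a mutually marked pair \emph{isolated} if no other shares its row or column. Suppose the output omits an isolated pair $(i,j)$. Stability leaves three cases.
\begin{itemize}
\item Agent $i$ has a better object $j'$. It does not mark her, so it also holds its dummy. Charge the pair to an added seat at $j'$.
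\item $M'_j=0$. Charge the pair to this removed seat.
\item Object $j$ holds a better agent $i'$. She does not mark $j$, so her dummy has capacity zero. Charge the pair to that removed seat.
\end{itemize}
No seat is charged twice. Hence at most $n/16\le(k+1)/4$ isolated pairs are omitted.

If the original sets intersect, there are $k+1$ mutually marked pairs, each isolated with probability at least $1-2k/(n+1)\ge1/2$. In expectation the output contains at least a quarter of them. Given the rankings, the original common element is uniform among them, so it is output with probability at least $1/4$. The players simulate the queries and test the output pairs with $O(n)$ more bits. A constant number of repetitions decides disjointness.
\end{proof}

\section{Proposed Methodology}
\label{sec:methodology}

\subsection{Deferred Acceptance with Shared Rejections}

Let $\ell=\lceil2N^{3/(3X+1)}\rceil$. Divide $[-1,1]^X$ into $K=\ell^X$ cubes of side $\delta=2/\ell$, and put $\Delta=X\delta$. Then
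\begin{equation}
\label{eq:params}
\delta^{1/3}\le N^{-1/(3X+1)},\qquad K=O(N^{1-1/(3X+1)}),\qquad N^{-1/2}\le\Delta\le X.
\end{equation}
Group the agents into cells $A$ by the cube containing $g_i$, and the objects into cells $B$ by the cube containing $f_j$. Empty cells are ignored. Let $\bar U_i(B)$ be the maximum of $u_i\cdot f$ over the closed cube of $B$, and define $\bar V_j(A)$ likewise. For $i\in A$ and $j\in B$,
\[
U_{ij}\le\bar U_i(B)\le U_{ij}+\Delta,\qquad V_{ij}\le\bar V_j(A)\le V_{ij}+\Delta .
\]
The \emph{cutoff} $y_j$ is the lowest score among the agents that $j$ holds if it is full, and $-X$ otherwise.

\begin{algorithm}[h]
\caption{Deferred acceptance with shared rejections}\label{alg:shared}
\begin{algorithmic}[1]
\State For all cells $A,B$, create a linked list $L(A,B)$ containing $B$
\State Each agent sorts the object cells by $\bar U_i$ and starts with an empty heap, ordered by her ranking
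\While{some unassigned agent $i$, in cell $A$, has an unopened cell or a nonempty heap}
\If{her best unopened cell $B$ exists and $\bar U_i(B)\ge U_{ij}$ for all $j$ in her heap}
\State \textbf{Open} $B$: delete from $L(A,B)$ every $j$ with $y_j>\bar V_j(A)$
\State Copy the remaining members of $L(A,B)$ into her heap
\Else
\State Remove the best object $j$ from her heap and \textbf{propose} to it
\State If $j$ is over capacity, it rejects its worst agent
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{definition}[Schedules and contacts]
A \emph{schedule} consists of continuous functions $x_i$ and $y_j$ from a compact time interval to $[-X,X]$, with every $x_i$ nonincreasing and every $y_j$ nondecreasing. The pair $(i,j)$ is a \emph{contact} if, at some time $\tau$,
\[
x_i(\tau)\in[U_{ij},U_{ij}+\Delta]\quad\text{and}\quad y_j(\tau)\in[V_{ij},V_{ij}+\Delta].
\]
Let $\Gamma$ be the largest number of contacts of any schedule.
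\end{definition}

\begin{lemma}
\label{lem:shared}
On every input, Algorithm~\ref{alg:shared} returns the agent-optimal stable matching in time $O((KN+\Gamma)\log N)$.
\end{lemma}
\begin{proof}
Cutoffs never fall, so an object deleted from $L(A,B)$ would reject any later proposal from $A$ at once. When $i$ proposes to $j$, every object she prefers lies in a cell she has opened. Each has either rejected her or been deleted in this way. The algorithm is therefore deferred acceptance with some immediately rejected proposals omitted.

Initialization, sorting and deletions cost $O(KN\log N)$. All other work is $O(\log N)$ per heap insertion. It remains to give a schedule in which every inserted pair is a contact.

Let $x_i$ be the value $\bar U_i$ of the last cell that $i$ opened, initially $X$, and let $y_j$ be the cutoff. Add a final step that raises all $y_j$ to $X$, and interpolate linearly between steps. Just after $j$ enters the heap of $i$, we have $x_i\in[U_{ij},U_{ij}+\Delta]$ and $y_j\le V_{ij}+\Delta$. Until $j$ rejects her, she opens no cell of value below $U_{ij}$, so $x_i$ stays in that interval. When $j$ rejects her, or after the final step if it never does, $y_j\ge V_{ij}$. Continuity gives a contact time.
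\end{proof}

\subsection{Why Noise Leaves Few Contacts}

A \emph{chain} is a subset of $[-X,X]^2$ that is totally ordered coordinatewise. For agents $i,i'$, let $\Lambda_{ii'}(\gamma)$ be the largest number of objects $j$ whose points $(U_{ij},U_{i'j})$ each lie within $\ell_\infty$-distance $\gamma$ of a point of one common chain. For objects $j,j'$, define $\Lambda_{jj'}(\gamma)$ in the same way from the points $(V_{ij},V_{ij'})$, $i\in\I$. The next lemma is deterministic.

\begin{lemma}[Counting contacts]
\label{lem:contacts}
Let $\Omega=\sum_{i,i'}\Lambda_{ii'}(2\Delta)$. For every $\gamma\ge\Delta$,
\[
\frac{\Gamma^2}{N^2}\le KN+\sum_B\frac1{|B|}\sum_{\substack{j,j'\in B\\ j\ne j'}}\Lambda_{jj'}(2\gamma)+\sqrt{\frac{4XN\Omega}{\gamma}}.
\]
\end{lemma}
\begin{proof}
Fix a schedule with $\Gamma$ contacts. Let $S_{iB}$ be the set of times at which $|x_i-\bar U_i(B)|\le\Delta$. It is an interval, and it contains every time of contact between $i$ and a member of $B$. Let $\omega_B$ count the ordered pairs $(i,i')$, equal or not, for which $S_{iB}$ meets $S_{i'B}$.

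\emph{Two agents.} The curve $(x_i,x_{i'})$ is a chain. If $S_{iB}$ meets $S_{i'B}$, the point $(U_{ij},U_{i'j})$ of every $j\in B$ is within $2\Delta$ of it. Summing over pairs of agents gives
\begin{equation}
\label{eq:omega}
\sum_B|B|\,\omega_B\le\Omega .
\end{equation}

\emph{Two objects in one cell.} For $j,j'\in B$, let $n_{jj'}$ count the agents in contact with both. We claim that
\begin{equation}
\label{eq:common}
n_{jj'}\le\Lambda_{jj'}(2\gamma)+\sqrt{4X\omega_B/\gamma}.
\end{equation}
Mark the first times at which $y_j+y_{j'}$ has risen by $\gamma,2\gamma,\dots$. There are at most $4X/\gamma$ marks. Let $i$ have contact times $\tau$ with $j$ and $\tau'$ with $j'$.

If $S_{iB}$ contains no mark, then $|y_{j'}(\tau)-y_{j'}(\tau')|\le\gamma$. So $(V_{ij},V_{ij'})$ is within $\gamma+\Delta\le2\gamma$ of the point $(y_j(\tau),y_{j'}(\tau))$, which lies on the chain $(y_j,y_{j'})$. At most $\Lambda_{jj'}(2\gamma)$ agents are of this kind.

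Group the other agents by the first mark in $S_{iB}$. Intervals in one group meet pairwise, so the squares of the group sizes sum to at most $\omega_B$. Cauchy--Schwarz gives \eqref{eq:common}.

\emph{All contacts.} Let $d_{iB}$ be the number of contacts of $i$ in $B$. By Cauchy--Schwarz,
\[
\Gamma^2\le\Big(\sum_{i,B}|B|\Big)\sum_{i,B}\frac{d_{iB}^2}{|B|}\le N^2\sum_B\frac1{|B|}\sum_{j,j'\in B}n_{jj'} .
\]
In the last sum, the terms with $j=j'$ contribute at most $KN$. For the others use \eqref{eq:common}, together with $\sum_B|B|\sqrt{\omega_B}\le\sqrt{N\Omega}$, which follows from \eqref{eq:omega}.
\end{proof}

\begin{lemma}[Chains under noise]
\label{lem:noise}
There is $\Phi=O(\phi^4\log^2N)$, $\Phi\ge1$, such that in a $\phi$-smooth market $\E\Lambda_{ii'}(\gamma)\le\Phi\gamma N$ whenever $i\ne i'$ and $N^{-1/2}\le\gamma\le2X$. The same holds for distinct objects.
\end{lemma}
\begin{proof}
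Condition on $u_i,u_{i'}$, and let $D=u_{i1}u_{i'2}-u_{i2}u_{i'1}$, which is almost surely nonzero. The points $(U_{ij},U_{i'j})$ are then independent, with densities at most $\phi^2/|D|$.

Cover $[-X,X]^2$ by a grid of $O(N)$ half-open squares of side $\gamma$, and let $Y_Q$ count the points in square $Q$. By Jensen's inequality and independence,
\[
\E\max_QY_Q\le\ln\sum_Q\E e^{Y_Q}\le O(\log N)+(e-1)N\gamma^2\phi^2/|D| .
\]
The $\gamma$-neighborhood of any chain meets $O(1/\gamma)$ squares. Since also $\Lambda_{ii'}\le N$, its conditional expectation is
\[
O\big(N\min\{1,\gamma\phi^2/|D|\}+\gamma^{-1}\log N\big).
\]
The second term is $O(\gamma N\log N)$. For the first, if a variable $Y$ has density at most $\psi$ and $\psi s\ge1/N$, then
\[
\E\min\{1,s/|Y|\}\le\int_0^1\min\{1,2\psi s/t\}\,dt=O(\log N)\min\{1,\psi s\}.
\]
Given its other three entries, $D$ has density at most $\phi/|u_{i1}|$. Apply the inequality to $D$ and then to $u_{i1}$. This gives $\E\min\{1,\gamma\phi^2/|D|\}=O(\gamma\phi^4\log^2N)$. The proof for objects is symmetric.
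\end{proof}

\begin{theorem}[Few contacts]
\label{thm:contacts}
In a $\phi$-smooth market, $\E\Gamma=O(\phi^2N^{2-1/(6X+2)}\log N)$.
\end{theorem}
\begin{proof}
Take $\gamma=X\delta^{1/3}\ge\Delta$ in Lemma~\ref{lem:contacts}. The cells $B$ depend only on the vectors $f_j$, while $\Lambda_{jj'}$ depends only on $w_j,w_{j'}$ and the vectors $g_i$. By independence and Lemma~\ref{lem:noise}, the middle term has expectation $O(\Phi\delta^{1/3}N^2)$.

Also $\E\Omega\le N^2+2\Phi\Delta N^3=O(\Phi\delta N^3)$. By Jensen's inequality, the last term has expectation $O(\sqrt\Phi\,\delta^{1/3}N^2)$. With \eqref{eq:params} we get $\E\Gamma^2=O(\Phi N^{4-1/(3X+1)})$. Take square roots.
\end{proof}

The bound holds for all schedules at once. It therefore does not matter that the algorithm's own schedule depends on the noise.

\subsection{Truncating Preferences at Quantiles}
\label{sec:truncate}

We now drop the noise. Replace object $j$ by $M_j$ \emph{seats}, each with the ranking of $j$. Agents rank the seats of one object consecutively, by index. Agents and seats are \emph{participants}, and there are at most $N$ of each. This subsection and the next apply to arbitrary strict rankings.

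A participant \emph{wants} a pair $e$ containing it, at a matching $\mu$, if it strictly prefers $e$ to its outcome in $\mu$. For a set $E$ of pairs, a matching $\mu\subseteq E$ is \emph{stable in $E$} if no pair of $E$ is wanted by both its members. Define
\[
\beta_\mu(e)=\#\{\text{members of $e$ who want it at }\mu\}+\mathbf 1[e\in\mu]-1 .
\]
Thus $\beta_\mu(e)=1$ if $e$ blocks $\mu$, and $\beta_\mu(e)\le0$ otherwise. The following count is a quantitative form of the classical argument that all stable matchings match the same participants (see \cite{RRV}).

\begin{lemma}
\label{lem:identity}
Let $\mu,\nu$ be matchings. Suppose $p$ agents and $q$ seats are matched only in $\mu$, and $p'$ agents and $q'$ seats only in $\nu$. Then
\[
\sum_{e\in\nu}\beta_\mu(e)+\sum_{e\in\mu}\beta_\nu(e)=p+q'=p'+q .
\]
\end{lemma}
\begin{proof}
Common pairs contribute zero. The outcomes of $|\nu\setminus\mu|+p$ agents and $|\mu\setminus\nu|+q'$ seats differ between the matchings. Each of them is counted as wanting a pair exactly once, at the outcome it prefers. Subtracting one for each pair of the symmetric difference leaves $p+q'$. Finally, $p-p'=|\mu|-|\nu|=q-q'$.
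\end{proof}

Given matchings $\mu_1,\dots,\mu_t$, let $a_t(e)$ count those at which the agent of $e$ wants it, $b_t(e)$ those at which the seat wants it, and $c_t(e)$ those containing $e$. The \emph{excess} of $e$ is
\[
z_t(e)=\sum_{s\le t}\beta_{\mu_s}(e)=a_t(e)+b_t(e)+c_t(e)-t .
\]

\begin{definition}[Quantile truncation]
Let $T=5h$, let $\mu_1,\dots,\mu_T\subseteq E$ be matchings, and let $\lambda\in\{0,\dots,4h\}$. Put $\lambda_v=\lambda$ for agents and $\lambda_v=4h-\lambda$ for seats. Participant $v$ lists its $T$ outcomes, including repeats and unmatched outcomes. Its \emph{reserve} is the $(\lambda_v+1)$-st worst. It deletes all its pairs that are strictly worse than the reserve. The surviving set is $E^\lambda$. We say $v$ is \emph{cut} if its reserve is an actual partner.
\end{definition}

\begin{theorem}[Truncation]
\label{thm:truncate}
Suppose $z_T(e)\le r$ for all $e\in E$, where $0\le r\le h$.
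\begin{enumerate}
\item[(a)] Some $\lambda$ satisfies $|E^\lambda|\le|E|/2+5N/4$.
\item[(b)] For any $\lambda$, let $\nu$ be stable in $E$ and $\nu'$ stable in $E^\lambda$. At most $3rN/h$ participants are unmatched in $\nu'$ and are either cut or matched in $\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
We omit the subscript $T$.

(a) A pair survives exactly when $a+c\ge\lambda+1$ and $b+c\ge4h-\lambda+1$. The number of such $\lambda$ is at most
\[
\max\{0,\,a+b+2c-4h-1\}\le r+h+c\le2h+c .
\]
Since $\sum_ec(e)\le5hN$, we get $\sum_\lambda|E^\lambda|\le2h|E|+5hN$. Average over the $4h+1$ values of $\lambda$.

(b) Let $o_v$ be the number of the $T$ matchings in which $v$ is unmatched. First apply Lemma~\ref{lem:identity} to $\mu_t$ and $\nu$, and sum over $t$. No pair of $\mu_t$ blocks $\nu$, so the left sides total at most $\sum_{e\in\nu}z(e)\le rN$. Each right side is at least $(p'+q')/2$. Hence
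\begin{equation}
\label{eq:old}
\sum_{v\text{ matched in }\nu}o_v\le2rN .
\end{equation}

Next apply the lemma to $\mu_t$ and $\nu'$. Let $Y$ be the set of participants unmatched in $\nu'$. A pair of $E$ that blocks $\nu'$ was deleted by one of its members. That member prefers each of its surviving pairs to the deleted one, so it belongs to $Y$. Participant $v$ is cut exactly when $o_v\le\lambda_v$. It deletes at most $(\lambda_v-o_v)^+$ of its pairs in $\mu_1,\dots,\mu_T$, counted with multiplicity. The left sides therefore total at most
\[
rN+\sum_{v\in Y}(\lambda_v-o_v)^+ .
\]
Put $\theta_v=(\lambda_v+h/2)/T$. This equals some $\theta\in(0,1)$ for all agents and $1-\theta$ for all seats. Each right side is at least $\max(p,q)\ge\theta p+(1-\theta)q$. Summing over $t$ gives
\begin{equation}
\label{eq:new}
\sum_{v\in Y}\big[\theta_v(T-o_v)-(\lambda_v-o_v)^+\big]\le rN .
\end{equation}
If $v$ is cut, its bracket equals $h/2+(1-\theta_v)o_v\ge h/2$. Otherwise the bracket is at least $(h/2)(1-o_v/T)\ge0$. If $n$ participants are of the kind described in (b), then \eqref{eq:old} and \eqref{eq:new} give $(h/2)(n-2rN/T)\le rN$. So $n\le2rN/h+2rN/(5h)\le3rN/h$.
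\end{proof}

\subsection{An Explicit Near-Feasible Matching Algorithm}

For $1/N\le\epsilon\le1$, set
\[
r=\lceil2\log_2N\rceil,\qquad P=\lceil\log_2N\rceil,\qquad h=\lceil3rP/\epsilon\rceil,\qquad T=5h,
\]
\[
m=\big\lceil2T\big(N\ln(N+1)+\ln(2PT(r+1))\big)\big\rceil .
\]
Algorithm~\ref{alg:truncate} stores $E$ implicitly, by keeping each participant's best reserve so far.

\begin{algorithm}[h]
\caption{Repeated quantile truncation}\label{alg:truncate}
\begin{algorithmic}[1]
\State $E\gets$ all agent--seat pairs
\For{phase $1,\dots,P$}
\For{$t=0,\dots,T-1$}
\State $H_{t,0}\gets E$, and $H_{t,k}\gets\{e\in E:z_t(e)\ge k\}$ for $k\ge1$ \Comment{this phase only}
\State Draw $m$ independent uniform pairs from each nonempty $H_{t,k}$, $0\le k\le r$
\State $\mu_{t+1}\gets$ a matching stable in the set of pairs just drawn
\EndFor
\State $E\gets$ the smallest of the sets $E^\lambda$
\EndFor
\State If $|E|>4N$, restart; otherwise list $E$ and find a matching $\nu$ stable in $E$
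\State $Z\gets$ participants that were cut in some phase and are unmatched in $\nu$
\State If $|Z|>\epsilon N$, restart; otherwise return $(\nu,Z)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:correct}
Each attempt of Algorithm~\ref{alg:truncate} returns with probability at least $1/2$. Every agent--seat pair that blocks the returned $\nu$ contains a member of $Z$.
\end{lemma}
\begin{proof}
There are at most $(N+1)^N$ matchings. If one is blocked by more than a $1/(2T)$ fraction of $H_{t,k}$, the sample misses all those pairs with probability at most $e^{-m/(2T)}$. Take a union bound over matchings and over the at most $PT(r+1)$ samples. With probability at least $1/2$, every $\mu_{t+1}$ is blocked by at most a $1/(2T)$ fraction of each $H_{t,k}$, $k\le r$. Assume this event.

A pair in $H_{t+1,k+1}\setminus H_{t,k+1}$ lies in $H_{t,k}$ and blocks $\mu_{t+1}$. Thus
\[
|H_{t+1,k+1}|\le|H_{t,k+1}|+|H_{t,k}|/(2T)\qquad(0\le k\le r).
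\]
By induction, $|H_{t,k}|\le\binom tk(2T)^{-k}|E|$ for $k\le r+1$. So $|H_{T,r+1}|\le2^{-r-1}N^2<1$, and Theorem~\ref{thm:truncate} applies in every phase.

By part (a), the final set has at most $N^2/2^P+5N/2\le4N$ pairs. For the analysis, fix a stable matching of each successive set $E$, ending with $\nu$. Consider the participants that have been cut so far and are currently unmatched. There are none initially, and by part (b) each phase adds at most $3rN/h$. Hence $|Z|\le3rNP/h\le\epsilon N$.

For the second claim, a blocking pair is outside the final $E$, so one of its members deleted it. That member was cut. It prefers all its surviving pairs to this one, so it must be unmatched.
\end{proof}

\begin{lemma}[Adjusting capacities]
\label{lem:capacity}
Remove the seats of $Z$, leaving capacities $M^0$. Assign each agent of $Z$ to her favorite object among those available to her at $(\nu,M^0)$, if there is one. Let $M'_j$ be the larger of $M^0_j$ and the resulting load of $j$. This is an $\epsilon$-feasible stable matching.
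\end{lemma}
\begin{proof}
Each member of $Z$ changes one capacity by at most one. Suppose $j$ is available to $i$ in the new matching. A vacancy under $M'$ was a vacancy under $M^0$. If instead $j$ holds an agent ranked below $i$, then either it held her in $\nu$ or it was available to her at $(\nu,M^0)$. In every case $j$ was available to $i$ at $(\nu,M^0)$. So $i$ does not prefer $j$ to her assignment, by Lemma~\ref{lem:correct} if $i\notin Z$ and by her own choice if $i\in Z$.
\end{proof}

\section{Computational Complexity}
\label{sec:complexity}

\subsection{Exact Stability under Noise}

\begin{theorem}
\label{thm:exact}
Fix $X\ge2$. Algorithm~\ref{alg:shared} returns the agent-optimal stable matching on every input, and no agent gains by misreporting her weights. On a $\phi$-smooth market its expected running time is
\[
O\big(\phi^2N^{2-1/(6X+2)}\log^2N\big).
\]
\end{theorem}
\begin{proof}
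Combine Lemma~\ref{lem:shared}, Theorem~\ref{thm:contacts} and \eqref{eq:params}. Strategyproofness is inherited from deferred acceptance \cite{DF,Roth}.
\end{proof}

\begin{corollary}[Gaussian noise]
Add independent $\mathcal N(0,\sigma^2)$ noise, $0<\sigma\le1$, to the first two coordinates of every vector of an arbitrary market. The agent-optimal stable matching of the perturbed market can be computed in expected time $\tilde O(\sigma^{-2}N^{2-1/(6X+2)})$.
\end{corollary}
\begin{proof}
With probability $O(N^{-2})$, some noise term exceeds $\sigma\sqrt{6\ln N}$ in absolute value; then run ordinary deferred acceptance. Otherwise divide all vectors by $1+\sqrt{6\ln N}$. Conditioned on this case, the market is $O(\sqrt{\log N}/\sigma)$-smooth.
\end{proof}

\subsection{Near-Feasible Stability in the Worst Case}

\begin{definition}[Window cost]
Choose an interval, or \emph{window}, in each participant's ranking, specified by its endpoints. The \emph{window graph} consists of the pairs lying in both members' windows. A market has \emph{window cost} $W\ge N$ if every window graph can be partitioned in time $W$ into complete bipartite subgraphs, each given by its vertex lists.
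\end{definition}

The blocking pairs of a matching form a window graph, so this operation also verifies stability.

\begin{proposition}
\label{prop:window}
For any strict rankings with constant-time comparisons and window cost $W$, and any $1/N\le\epsilon\le1$, an $\epsilon$-feasible stable matching can be found in expected time $\tilde O(W/\epsilon^2)$.
\end{proposition}
\begin{proof}
From a partition we can count the edges, list them, or sample them uniformly in $O(\log N)$ time each. The sets $E$ and $E^\lambda$ are window graphs.

Both $a_t$ and $b_t$ are monotone along the relevant ranking, and they change only at earlier partners. So, for $k\ge1$, the set $\{e\in E:a_t(e)+b_t(e)\ge t+k\}$ is a disjoint union of $t+1$ window graphs, one for each value of $a_t$. The rest of $H_{t,k}$ lies in $\mu_1\cup\dots\cup\mu_t$. We find these pairs and all window endpoints in time $\tilde O(TN)$ by sorting each participant's outcomes. Deferred acceptance on the $\tilde O(TN)$ sampled pairs takes time $\tilde O(TN)$. An attempt therefore costs $\tilde O(PT\cdot TW)=\tilde O(W/\epsilon^2)$, and the expected number of attempts is at most two.

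It remains to find the favorites in Lemma~\ref{lem:capacity}. The seats available to the agents of $Z$ form a window graph. Let each of these agents draw a uniform neighbor, if she has one, and shrink her window to strictly better seats. Repeat until the graph is empty; each agent's last draw is her favorite. A repetition costs $\tilde O(W)$ and at least halves the expected number of edges, so $O(\log N)$ repetitions suffice in expectation.
\end{proof}

We use the cutting lemma \cite{Chazelle,Mat91}. For fixed $X$ and $\rho$, given a multiset of $n$ hyperplanes in $\R^X$, one can in $O(n)$ time partition $\R^X$ into at most $C_X\rho^X$ relatively open, possibly unbounded simplices, each crossed by at most $n/\rho$ of the hyperplanes.

\begin{lemma}
\label{lem:geometry}
For fixed $X$ and $\eta>0$, a market with $X$ features has window cost $O(N^{2X/(X+1)+\eta})$.
\end{lemma}
\begin{proof}
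Comparing a seat of $j$ with a window endpoint at $j_0$ requires the sign of
\[
(u_i,-U_{ij_0})\cdot(f_j,1)
\]
and, for ties, the sign of a difference of indices. Split the participants into constantly many classes by the form of their windows. For each pair of classes, adjacency is a fixed function of at most eight signs. Each is the sign of an inner product of an agent's vector and a seat's vector in $\R^{X+1}$.

Let $W_k(n)$ bound the cost with $k$ undetermined signs and at most $n$ vertices per side. Then $W_0(n)=O(n)$. For $k\ge1$, choose one sign. Scale each nonzero vector on the first side by a positive number so that its first nonzero coordinate is $\pm1$, and split that side by the position and sign of this coordinate. Zero vectors form one more part, on which the sign is determined. Every other part is a set of points in a copy of $\R^X$, and the vectors of the second side are affine functions on it.

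Apply the cutting lemma to the zero sets of the nonconstant functions. Divide the points in each simplex into groups of at most $\lceil n/\rho^X\rceil$. There are $O(\rho^X)$ groups, and on each group all but $n/\rho$ of the functions have constant sign.

Repeat this step on each remaining subproblem with the sides exchanged. We obtain $O(\rho^{2X})$ subproblems of size at most $2n/\rho^{X+1}$, and $O(\rho^{2X})$ subproblems in which the chosen sign is determined. So, for $n\ge\rho^{X+1}$ and a constant $C$ independent of $\rho$,
\[
W_k(n)\le C\rho^{2X}\big(W_k(2n/\rho^{X+1})+W_{k-1}(n)\big)+O_\rho(n).
\]
Put $\alpha=2X/(X+1)+\eta$ and fix $\rho$ with $C\rho^{2X}(2/\rho^{X+1})^\alpha\le1/2$. Induction on $k$ and $n$ gives $W_k(n)=O(n^\alpha)$.
\end{proof}

\begin{theorem}
\label{thm:near}
Fix $X\ge2$ and $\eta>0$. For every market and every $1/N\le\epsilon\le1$, a randomized algorithm always returns an $\epsilon$-feasible stable matching, in expected time
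\[
O\big(\epsilon^{-2}N^{2-2/(X+1)+\eta}\big).
\]
If instead each side uses a constant number of explicitly listed rankings, the expected time is $\tilde O(\epsilon^{-2}N)$.
\end{theorem}
\begin{proof}
The first bound follows from Proposition~\ref{prop:window} and Lemma~\ref{lem:geometry}. For the second, fix one ranking on each side. Among the participants who use them, adjacency is a conjunction of four comparisons of positions. A four-level range tree partitions this graph in time $O(N\log^4N)$.
\end{proof}

Taking $\epsilon=N^{-c}$ with $0<c<1/(X+1)$ gives time $N^{2-\Omega(1)}$ with at most $N^{1-c}$ seats changed.

\section{Limitations}
\label{sec:limitations}

\subsection{Modeling Assumptions}

Both savings shrink as $X$ grows, and we have not optimized constants or run experiments. Theorem~\ref{thm:exact} needs noise in weights and features on both sides. It solves the perturbed market, whose stable matchings can differ from those of the original.

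\subsection{Strategic Considerations}

The incentive guarantee of Theorem~\ref{thm:exact} covers agents' weights. It takes features and objects' weights as given. An agent's report may affect the running time, but never correctness. We make no incentive claim for Algorithm~\ref{alg:truncate}, whose capacity changes depend on the reports.

\section{Illustrations}
\label{sec:illustration}

\subsection{Noise Alone Does Not Speed Up Deferred Acceptance}

Take $X=2$, unit capacities and $I=J=N$ even. Draw all weights and agent features uniformly from $[0.9,1]^2$. Draw the features of half the objects from $[0.9,1]^2$ and those of the rest from $[0,0.1]^2$. This market is $10$-smooth. Every agent prefers the first half to the second, so $N/2$ agents are each rejected by at least $N/2$ objects. Ordinary deferred acceptance makes at least $N^2/4$ proposals. Algorithm~\ref{alg:shared} takes expected time $\tilde O(N^{27/14})$.

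\subsection{Without Noise, Contacts Can Be Quadratic}

Take groups $A,A'$ of agents and $B,B'$ of unit-capacity objects, each indexed by $1,\dots,n$. Within a group, everyone prefers lower indices. Between groups, $A$ prefers $B$, $B$ prefers $A'$, $A'$ prefers $B'$, and $B'$ prefers $A$. Each side uses two rankings, so two features suffice.

For $0\le s\le n$, match $A_i$ to $B_{i+s}$ if $i+s\le n$, and to $B'_{i+s-n}$ otherwise. Match $A'$ symmetrically. Any object that an agent prefers to her own holds either a member of its preferred group or a better member of her group. So these $n+1$ matchings are stable, and together they contain $\Omega(n^2)$ pairs. As $s$ increases, the participants' utilities form a schedule in which all these pairs are contacts. Theorem~\ref{thm:contacts} therefore fails without noise.

\section{Conclusion}

For a fixed number of features, a two-sided market can be cleared in subquadratic time without projecting its preferences, in either of two senses. Under independent noise, one obtains the exact outcome of deferred acceptance and its incentive guarantee. On arbitrary inputs, one obtains exact stability after changing a polynomially small fraction of the seats.

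\subsection{Future Work}

We have not settled the worst-case problem of \cite{KMPS} with unchanged capacities. Our bound leaves no participant stranded only when $h$ exceeds $N$, and Algorithm~\ref{alg:truncate} is then slower than deferred acceptance. It is also open whether the guarantee of Theorem~\ref{thm:near} can be achieved by a strategyproof mechanism.

\end{document}
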